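\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Stochastic Trust-Region and Cubic Regularization\\ with a Reused Sample: When Does the Step Overfit?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic trust-region (STR) and adaptive cubic regularization (SARC) methods test each trial step on a sub-sampled objective. Liu, Liu, Hsieh, and Tao run this test on the sample that produced the gradient, and they assume a Lipschitz Hessian only for the average loss. The step then depends on the sample that judges it, and under negative curvature it does so discontinuously. We ask whether a single step can overfit. Reusing the gradient sample is safe: on a sample of size $b$, the second-order error of the test is $\tilde{\mathcal O}(b^{-1/2})$ for exact steps and $\tilde{\mathcal O}(\sqrt{\gamma/b})$ for every step in a Krylov space of order $\gamma$. The bounds need no eigengap and depend only logarithmically on the dimension. Reusing the Hessian sample is not safe: with $n$ losses in dimension $\mathcal O(n\log n)$, the worst-case error of the exact step is $\Theta(1-b/n)$. Both methods then lose their second-order complexity bounds, and SARC can need $\Omega(\epsilon^{-2})$ iterations to find a small gradient. A small random rank-one correction of the Hessian removes this failure. With it, one sample per iteration serves for the function, the gradient, and the Hessian, and the iteration complexity has the same order as with exact information.
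\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study the finite-sum problem
\begin{align}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1n\sum\nolimits_{i=1}^n f_i(x),
\end{align}
whose losses $f_i$ are smooth and may be non-convex. Trust-region methods \cite{conn} and adaptive regularization using cubics \cite{cgt} compute a step $s$ from a quadratic model at the current point $x$. They accept it if the observed decrease is a fixed fraction of the predicted one. For large $n$, the gradient, the Hessian, and the observed decrease are replaced by averages over samples $\cS_g$, $\cS_B$, and $\cS_h$.

The STR and SARC methods of Liu \textit{et al.}~\cite{liu} contain a distinctive rule: when the gradient estimate is small, they set $\cS_h=\cS_g$. The sampled function $h$ then has the same gradient as the model, so the first-order noise cancels in the ratio test. This keeps the radius from collapsing near a saddle point. What remains is the second-order part of $h-f$ between $x$ and $x+s$. We call it the \emph{reuse error}.

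In \cite[Lemmas 3 and 5]{liu}, this error is bounded by concentration at a fixed point. But $x+s$ is computed from $\cS_h$, so that argument does not apply. The usual repairs do not give the required bound either. Taylor expansion of $h$ needs every $f_i$ to have a Lipschitz Hessian, which \cite{liu} assumes only for $f$. Uniform convergence over the trust region needs a sample of size at least of order $d$. Uniform stability fails, because under negative curvature an arbitrarily small change of the model can move its minimizer across the whole region.

We therefore ask \emph{which samples the ratio test may reuse}. Let $b=|\cS_h|$, and measure the reuse error in units of $\kappa_HR^2$, where $\kappa_H$ bounds the Hessians and $R$ bounds the step length.\footnote{The notation $\tilde{\mathcal O}$ hides powers of logarithms, including those of $d$ and of the inverse failure probability.} Our contributions are as follows.

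\begin{itemize}
\item \textbf{The gradient sample may be reused} (Theorem~\ref{thm:G}). The error is $\tilde{\mathcal O}(b^{-1/2})$ for exact steps. It is $\tilde{\mathcal O}(\sqrt{\gamma/b})$ uniformly over a Krylov space of order $\gamma$. The sufficient sample size thus drops from linear to polylogarithmic in $d$.
\item \textbf{The Hessian sample may not be reused} (Theorem~\ref{thm:H}). For every $b<n$, the exact step can encode the whole sample and have error of order $1-b/n$, the largest possible. This happens even when the model is arbitrarily accurate. For $n=2b$, the dimension of the example is optimal up to logarithms.
\item \textbf{A rank-one correction makes full reuse safe} (Theorem~\ref{thm:R}). Up to logarithms, the required sample size is the one already needed to estimate the Hessian. In both safe variants, STR takes $\mathcal O(\max\{\epsilon^{-2},\epsilon_H^{-3}\})$ iterations and SARC takes $\mathcal O(\max\{\epsilon^{-3/2},\epsilon_H^{-3}\})$ iterations to reach $(\epsilon,\epsilon_H)$-optimality (Corollaries~\ref{cor:STR} and~\ref{cor:SARC}). No accuracy of the function values is assumed.
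\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the assumptions. Section~\ref{sec:main} gives the algorithms and the three theorems. Section~\ref{sec:sampling} gives the underlying sub-sampling lemma and the complexity bounds. Section~\ref{sec:conclusion} concludes, and the appendices contain the proofs.

\section{Related Works}\label{sec:related}

Sub-sampled second-order methods were analyzed by Kohler and Lucchi \cite{kohler} and by Xu \textit{et al.}~\cite{xu}, with exact function values in the ratio. Tripuraneni \textit{et al.}~\cite{trip} need a Lipschitz Hessian only for the average and obtain $\tilde{\mathcal O}(\epsilon^{-3.5})$ oracle calls, with no ratio test. Analyses based on probabilistic models \cite{blanchet,cao} assume function estimates that are accurate conditionally on the trial step, as a fresh sample provides. Ha \textit{et al.}~\cite{ha} use common random numbers in a regularized trust-region method. They reach first-order stationarity with $\tilde{\mathcal O}(\epsilon^{-3.5})$ samples under weaker noise conditions than ours, but assume that the model curvature vanishes asymptotically. Chen \textit{et al.}~\cite{chen} obtain the optimal total complexity $\tilde\Theta(\epsilon^{-3}+\epsilon_H^{-3})$ by variance reduction with reused samples. They assume that every loss has a Lipschitz Hessian, and their method uses no function values. We do not improve that total count. Our subject is the validity of the in-sample test, for which we know no earlier result under the smoothness assumptions of \cite{liu} beyond uniform convergence.

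In learning theory, generalization without a dimension factor is usually proved through stability \cite{be}. Our moment inequality (Lemma~\ref{lem:moment}) adapts the dyadic telescoping argument of Bousquet \textit{et al.}~\cite{bkz}, which builds on Feldman and Vondr\'ak \cite{fv}. The new ingredient is a decomposition of an unstable step into a low-dimensional part and a stable part (Lemma~\ref{lem:structure}). It counts sign patterns as in \cite{gj}. Our counterexample places bumps at well-separated directions, as Feldman \cite{feldman} did for convex empirical risk minimization. The additional difficulty is to make an average of matrices select the bump that belongs to its own sample. We do so with a repeat-accumulate code \cite{ra}. The random direction in our correction is the matrix-exponential sketch that Carmon \textit{et al.}~\cite{sketch} used for online learning.

\section{Preliminary}\label{sec:prelim}

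We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L_q}=(\E\|X\|^q)^{1/q}$. The projection onto the Euclidean unit ball is $\Pi$, and logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A \emph{sample of size $b$} is a uniformly random $b$-element subset $\cS$ of $[n]=\{1,\dots,n\}$, and $h_\cS=\frac1b\sum_{i\in\cS}f_i$. For a failure probability $\delta\in(0,1/2]$, we put
\[
\Lambda=\log(2bd/\delta).
\]

\begin{assumption}[Lipschitz continuity]\label{as:lip}
The average $f$ is bounded below by $f_{\rm low}$, and $\nabla^2f$ is $L_H$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounds]\label{as:bound}
Each $f_i$ is twice continuously differentiable, with $\|\nabla f_i\|\le\kappa_{\nabla f}$ and $\|\nabla^2f_i\|\le\kappa_H$.
\end{assumption}

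Both assumptions are made in \cite{liu}, and they hold throughout this paper.

\begin{definition}
A point $x$ is $(\epsilon,\epsilon_H)$-optimal if $\|\nabla f(x)\|\le\epsilon$ and $\lmin(\nabla^2f(x))\ge-\epsilon_H$.
\end{definition}

\begin{definition}
Fix $x$, and let $\phi_i(s)=(f_i-f)(x+s)-(f_i-f)(x)-\langle\nabla(f_i-f)(x),s\rangle$. The \emph{reuse error} of a step $s$ is $\cE_\cS(s)=\frac1b\sum_{i\in\cS}\phi_i(s)$.
\end{definition}

These functions satisfy
\begin{align}\label{eq:phi}
\sum\nolimits_{i=1}^n\phi_i=0,\qquad |\phi_i(s)|\le\kappa_H\|s\|^2,\qquad\|\nabla\phi_i(s)\|\le2\kappa_H\|s\|.
\end{align}
We use the following known results.

\begin{lemma}\label{lem:tools}\mbox{}
\begin{enumerate}
\item[(a)] \cite{tropp,gross} Take $n$ vectors in $\R^d$, or $n$ symmetric $d\times d$ matrices, of norm at most $\kappa$. Their average over a sample of size $b$ is farther than $t$ from their full average with probability at most $4d\exp(-bt^2/(32\kappa^2))$.
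\item[(b)] \cite{rio} For $q\ge2$, real martingale differences satisfy $\|\sum_jD_j\|_{L_q}^2\le q\sum_j\|D_j\|_{L_q}^2$.
\item[(c)] \cite{freedman} If the differences satisfy $|D_j|\le2$ and their conditional variances sum to at most $V$, then $\Pr(|\sum_jD_j|\ge t)\le2\exp(-t^2/(2V+4t/3))$.
\item[(d)] \cite{rv} For a uniform sign vector $z$, $\Pr(|z^TMz-\tr M|\ge t)\le2\exp(-c\min\{t^2/\|M\|_F^2,t/\|M\|\})$.
\item[(e)] \cite{warren,gj} A family of $N$ real polynomials of degree at most $D\ge1$ in $\gamma$ variables takes at most $(CND)^\gamma$ sign patterns in $\{-,0,+\}^N$.
\end{enumerate}
\end{lemma}

\section{Stochastic Second-Order Optimization with a Reused Sample}\label{sec:main}

Let $m_k(s)=\langle g_k,s\rangle+\frac12s^TB_ks$. STR minimizes $m_k$ over $\|s\|\le\Delta_k$, and SARC minimizes $m_k(s)+\frac{\sigma_k}3\|s\|^3$ over $\R^d$. In both cases we denote the minimum value by $-P_k$. Every global minimizer satisfies \cite{conn,cgt}
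\begin{align}\label{eq:kkt}
(B_k+\lambda I)s=-g_k,\qquad B_k+\lambda I\succeq0,\qquad\lambda\ge0,
\end{align}
with $\lambda(\Delta_k-\|s\|)=0$ for STR and $\lambda=\sigma_k\|s\|$ for SARC.

For each symmetric matrix $B$, fix a unit eigenvector $e_B$ of its smallest eigenvalue. If $B_k+\lambda I$ is singular, we break ties so that the component of $s$ in its kernel is a multiple of $e_{B_k}$. An \emph{exact step} for $(g_k,B_k)$ is any solution of \eqref{eq:kkt}, for any $\lambda$, that follows this convention.

Algorithm~\ref{alg} is the scheme of \cite{liu} with $\cS_h=\cS_g$ at every iteration, fixed update constants, and a stopping test. Our $\nu$ plays the role of their $\epsilon_h$. The three options differ only in the Hessian.

\begin{algorithm}[t]
\caption{STR and SARC with a Reused Sample}\label{alg}
\begin{algorithmic}[1]
\Require $x_0$, sample size $b$, tolerances $\epsilon,\epsilon_H,\nu,r$, and $\Delta_0>0$ (STR) or $\sigma_0>0$ (SARC).
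\For{$k=0,1,\dots$}
\State Draw a fresh sample $\cS$ of size $b$. Set $h=h_\cS$ and $g_k=\nabla h(x_k)$.
\State Option G: $B_k=\nabla^2h_{\cS_B}(x_k)$, where $\cS_B$ is a fresh independent sample.
\State Option H: $B_k=\nabla^2h(x_k)$.
\State Option R: $B_k$ is the rank-one correction \eqref{eq:corr} of $\nabla^2h(x_k)$.
\State Compute the global minimizer $s_k$ of the subproblem and its predicted decrease $P_k$.
\State STR: return $x_k$ if $\|g_k\|\le\epsilon/2$ and $\lmin(B_k)\ge-\epsilon_H/2$. SARC: return $x_k+s_k$ if $\|s_k\|\le r$.
\State Set $\hat\rho_k=\big(h(x_k)-h(x_k+s_k)-2\nu\|s_k\|^2\big)/P_k$.
\If{$\hat\rho_k\ge1/2$}
\State $x_{k+1}=x_k+s_k$, and $\Delta_{k+1}=\min\{2\Delta_k,\Delta_0\}$ or $\sigma_{k+1}=\max\{\sigma_k/2,\sigma_0\}$.
\Else
\State $x_{k+1}=x_k$, and $\Delta_{k+1}=\Delta_k/2$ or $\sigma_{k+1}=2\sigma_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Reusing the gradient sample}

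\begin{theorem}\label{thm:G}
Fix $x$, a symmetric matrix $B$, a length $R>0$, and an integer $\gamma\ge1$. Let $\cS$ be a sample of size $b$, and let $g=\nabla h_\cS(x)$. With probability at least $1-\delta$, the following hold for all $s$ with $\|s\|\le R$:
\begin{align*}
|\cE_\cS(s)|&\le C\kappa_HR^2\Lambda^2/\sqrt b&&\text{if $s$ is an exact step for $(g,B)$,}\\
|\cE_\cS(s)|&\le C\kappa_HR^2\Lambda^2\sqrt{\gamma/b}&&\text{if $s\in\operatorname{span}\{e_B,g,Bg,\dots,B^{\gamma-1}g\}$.}
\end{align*}
\end{theorem}

The bounds involve neither the spectrum of $B$ nor the sizes of the gradients. The first has the same order in $b$ as the error of a step fixed in advance. The second covers truncated conjugate gradient and Lanczos solvers started from $g$, whatever their stopping rule. Although the Krylov space depends on the sample and may be arbitrarily ill-conditioned, the bound is, up to logarithms, the one that a covering argument gives for a fixed subspace of the same dimension.

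\subsection{Reusing the Hessian sample}

\begin{theorem}\label{thm:H}
Let $1\le b<n$ and $d\ge105\,n\log n+1$. Let $\mu$ and $\sqrt2\,\ell$ be integer powers of two with $\sqrt2\,\ell\le\mu\le c(1-b/n)$. There are $C^\infty$ losses with $|f_i|\le1$ that satisfy Assumptions~\ref{as:lip} and~\ref{as:bound} with $L_H=\kappa_{\nabla f}=\kappa_H=1$ and have the following properties. Run STR or SARC with option H, any $\nu\ge0$, $x_0=0$, and $\Delta_0=\sigma_0=1$. Then, for every realization of the samples:
\begin{enumerate}
\item[(i)] The first step has reuse error at least $\mu\|s_0\|^2/2$.
\item[(ii)] During the first $\lfloor1/(4\mu\ell^2)\rfloor$ iterations, every iterate and every trial point has $\|\nabla f\|\ge\mu\ell$ and $\lmin(\nabla^2f)\le-\mu/2$.
\end{enumerate}
In these iterations, $h(x_k)=f(x_k)$ and $g_k=\nabla f(x_k)$. The losses can be chosen so that $\|B_k-\nabla^2f(x_k)\|$ is below any prescribed positive number.
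\end{theorem}

Take $\mu$ of order $1-b/n$. Letting $\ell\to0$ shows that, for $\epsilon_H<\mu/2$, option H has no iteration bound in terms of $n$, $d$, the tolerances, and the constants of the assumptions. Taking $\ell$ of order $\epsilon/\mu$ shows that, for small $\epsilon$, SARC needs $\Omega((1-b/n)\epsilon^{-2})$ iterations just to reach $\|\nabla f\|\le\epsilon$. The rate $\epsilon^{-3/2}$ is therefore lost for every fixed sampling fraction below one.

The example is sharp in two respects. First, $h_\cS-f=(1-b/n)(h_\cS-h_{[n]\setminus\cS})$, so $|\cE_\cS(s)|\le(1-b/n)\kappa_H\|s\|^2$ always holds. Second, for $n=2b$ the example has constant error in dimension $\mathcal O(b\log b)$, whereas Lemma~\ref{lem:key} below, with $y_i(a)=a$, bounds the error of all steps by $\tilde{\mathcal O}(\sqrt{d/b})$.

\subsection{A rank-one correction}

For a symmetric matrix $B$ and a tolerance $\nu>0$, let
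\[
\omega=\nu/3,\qquad\theta=64\log(2d)/\omega,\qquad\Gamma(B)=\exp(-\theta B/2)/\|\exp(-\theta B/2)\|_F.
\]
Draw independent standard Gaussian vectors $u_1,u_2,\dots$. Stop at the first $j$ for which $\|\Gamma(B)u_j\|\ge1/2$ and the unit vector $v=\Gamma(B)u_j/\|\Gamma(B)u_j\|$ satisfies $v^TBv\le\lmin(B)+\omega$. By Lemma~\ref{lem:gibbs}, this takes at most eight draws on average. The \emph{rank-one correction} of $B$ is
\begin{align}\label{eq:corr}
\tilde B=B-2\omega vv^T.
\end{align}

\begin{theorem}\label{thm:R}
Fix $x$, $R>0$, and $0<\nu\le\kappa_H$. Let $\cS$ be a sample of size $b\ge C\Lambda^5\kappa_H^2/\nu^2$, and let $\tilde B$ be the rank-one correction of $\nabla^2h_\cS(x)$. With probability at least $1-\delta$, we have $\|\tilde B-\nabla^2f(x)\|\le\nu$, and every exact step $s$ for $(\nabla h_\cS(x),\tilde B)$ with $\|s\|\le R$ satisfies $|\cE_\cS(s)|\le\nu R^2/4$.
\end{theorem}

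The correction is no larger than the permitted Hessian error. It opens an eigengap along a direction that depends stably on the sample.

\section{Sub-sampling for Sample-Dependent Steps}\label{sec:sampling}

\subsection{A uniform bound for rational families}

Theorems~\ref{thm:G} and~\ref{thm:R} follow from one lemma. It places no bound on the vectors being averaged, and it restricts only the norm of the resulting average.

\begin{lemma}\label{lem:key}
Let $y_i(a)=U_i(a)/Q(a)\in\R^d$ for $i\in[n]$, where $Q$ and the entries of $U_i$ are polynomials of degree at most $d+1$ in $a\in\R^\gamma$. Define
\[
\mathcal W(\cS)=\Big\{w=\frac1b\sum\nolimits_{i\in\cS}y_i(a):\ Q(a)\ne0,\ \|w\|\le1\Big\}.
\]
Let $u$ be a random vector independent of the sample $\cS$. Let the functions $\Phi_i(w;\cS,u)$ be bounded by $1$ in absolute value and $1$-Lipschitz in $w\in\R^d$, with $\sum_{i=1}^n\Phi_i=0$. Suppose that
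\[
\|\Phi_i(w;\cS,u)-\Phi_i(w;\cS',u)\|_{L_q}\le\beta\sqrt q
\]
for all $q\ge2$, all fixed $w$, and all fixed $b$-element sets $\cS,\cS'$ that differ by the exchange of one index. Then, with probability at least $1-\delta$,
\[
\sup_{w\in\mathcal W(\cS)}\Big|\frac1b\sum\nolimits_{i\in\cS}\Phi_i(w;\cS,u)\Big|\le C\Big(\Lambda^2\sqrt{\gamma/b}+\gamma^{3/2}\Lambda^4\beta\Big).
\]
\end{lemma}

\subsection{Probabilistic convergence analysis}

Let $\epsilon>0$, $0<\epsilon_H\le\kappa_H$, and $D_0=f(x_0)-f_{\rm low}$. Each corollary specifies $\nu$, $r$, an iteration bound $T$, and a step bound $\bar R$. Given these, put
\[
J=1+\lceil\log_2(1+\bar R/r)\rceil,\qquad\delta_0=\frac{\delta}{T(J+2)},\qquad\Lambda_0=\log(2bd/\delta_0).
\]
We require
\begin{align}\label{eq:sizes}
b\ge\min\Big\{n,\ C\Lambda_0^5\frac{\kappa_H^2}{\nu^2}+C\Lambda_0\frac{\kappa_{\nabla f}^2}{\nu^2r^2}\Big\},\qquad\text{and in option G also}\quad|\cS_B|\ge\min\Big\{n,\ C\Lambda_0\frac{\kappa_H^2}{\nu^2}\Big\}.
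\end{align}

\begin{corollary}\label{cor:STR}
Let $\nu=\epsilon_H/64$, $r=\min\{\Delta_0,\ \epsilon/(4\sqrt{\kappa_H\epsilon_H}),\ \epsilon_H/(6L_H)\}$, and $\bar R=\Delta_0$. Under \eqref{eq:sizes}, with probability at least $1-\delta$, STR with option G or R returns an $(\epsilon,\epsilon_H)$-optimal point within
\[
T=1+\big\lceil32D_0/(\epsilon_Hr^2)+\log_2(\Delta_0/r)\big\rceil=\mathcal O(\max\{\epsilon^{-2},\epsilon_H^{-3}\})
\]
iterations.
\end{corollary}

\begin{corollary}\label{cor:SARC}
Let $L=\max\{L_H,\sigma_0\}$, $r=\min\{\sqrt{\epsilon/(3L)},\ \epsilon_H/(4L)\}$, $\nu=\sigma_0r/24$, and $\bar R=2\kappa_H/\sigma_0+\sqrt{\kappa_{\nabla f}/\sigma_0}$. Under \eqref{eq:sizes}, with probability at least $1-\delta$, SARC with option G or R returns an $(\epsilon,\epsilon_H)$-optimal point within
\[
T=1+\big\lceil24D_0/(\sigma_0r^3)+\log_2(2L/\sigma_0)\big\rceil=\mathcal O(\max\{\epsilon^{-3/2},\epsilon_H^{-3}\})
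\]
iterations.
\end{corollary}

Neither corollary needs the condition $|f-h|\le\epsilon_h\|s_k\|^2$ of \cite{liu} or a bound on $|f_i|$. For $\epsilon_H=\sqrt\epsilon$, SARC with option R uses a single sample of size $\tilde{\mathcal O}(\epsilon^{-2})$ per iteration. The STR bound has $\epsilon^{-2}$ in place of the term $\epsilon^{-2}\epsilon_H^{-1}$ in \cite{liu}, at the price of a more accurate gradient. This order is known for exact information \cite{clr}. Finally, \eqref{eq:sizes} holds for all large $b$ when $n=2b$ and $d=\mathcal O(b\log b)$. On the instances of Theorem~\ref{thm:H}, options G and R therefore succeed at sample sizes for which option H fails.

\section{Conclusion}\label{sec:conclusion}

When only the average loss has a Lipschitz Hessian, the ratio test can safely share its sample with the gradient. Sharing it with the Hessian as well can destroy the complexity guarantees, and a random rank-one correction restores them. The negative result is a worst-case statement about exact subproblem solutions and sampling without replacement. It does not show that the failure is common in practice. We leave open how much a truncated Krylov solver can overfit when the matrix itself comes from the test sample.

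\appendices

\section{Proofs}

We prove the theorems and corollaries here. The lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof for the gradient sample}

\begin{proof}[Proof of Theorem~\ref{thm:G}]
By \eqref{eq:phi}, the functions $\Phi_i(w)=\phi_i(2R\,\Pi w)/(8\kappa_HR^2)$ satisfy the hypotheses of Lemma~\ref{lem:key} with $\beta=0$. For the Krylov space, apply the lemma with $\gamma+1$ parameters and
\[
2R\,y_i(a)=a_0e_B+\sum\nolimits_{j=1}^{\gamma}a_jB^{j-1}\nabla f_i(x).
\]
For exact steps, apply it with two parameters, $Q(a)=\det(B+a_1I)$, and
\[
2R\,y_i(a)=a_0e_B-(B+a_1I)^{-1}\nabla f_i(x).
\]
This bounds $\cE_\cS$ at every vector $a_0e_B-(B+a_1I)^{-1}g$ of norm at most $2R$. It covers the exact steps for which $B+\lambda I$ is invertible. In the singular case, $g$ is orthogonal to the kernel of $B+\lambda I$, and $s$ is the limit of such vectors as $a_1\downarrow\lambda$ with $a_0$ fixed. The bound passes to the limit because $\cE_\cS$ is continuous. Use failure probability $\delta/2$ in each application.
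\end{proof}

\subsection{Proof for the Hessian sample}

The next lemma gives matrices whose averages have well-separated bottom eigenvectors, one for each sample.

\begin{lemma}\label{lem:code}
Let $1\le b<n$ and $N\ge105\,n\log n$. There are symmetric $N\times N$ matrices $A_1,\dots,A_n$ with $\|A_i\|\le8b$, and unit vectors $v_\cS$ indexed by the $b$-element sets, with two properties. The average $A_\cS=\frac1b\sum_{i\in\cS}A_i$ is positive semidefinite with kernel $\R v_\cS$, and $|\langle v_\cS,v_{\cS'}\rangle|\le1/2$ whenever $\cS\ne\cS'$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:H}]
\emph{The losses.} Write $x=(t,y)\in\R\times\R^{d-1}$, and apply Lemma~\ref{lem:code} with $N=d-1$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set $\psi_i(0)=0$ and
\[
\psi_i(y)=\Big(\chi(\|y\|)-\chi\big(2\|y\|/\ell\big)\Big)\|y\|^2\sum_{|\cS|=b}\Big(\mathbb I[i\in\cS]-\frac bn\Big)\chi\Big(10-10\frac{\langle v_\cS,y\rangle^2}{\|y\|^2}\Big).
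\]
The term of $\cS$ is supported where $\langle v_\cS,y\rangle^2\ge0.8\|y\|^2$. For $\cS\ne\cS'$, we have $\langle v_\cS,y\rangle^2+\langle v_{\cS'},y\rangle^2\le1.5\|y\|^2$. Hence at most one term is nonzero near any $y\ne0$. The chain rule gives $\|\nabla^j\psi_i(y)\|\le C\|y\|^{2-j}$ for $j=0,1,2$, with $C$ independent of $\ell$ and $d$. The function $\psi_i$ is smooth and supported in $\ell/2\le\|y\|\le2$. Moreover,
\begin{align}\label{eq:psi}
\sum\nolimits_{i=1}^n\psi_i=0,\qquad\frac1b\sum\nolimits_{i\in\cS}\psi_i(\xi v_\cS)=(1-b/n)\,\xi^2\quad\text{for }\ell\le|\xi|\le1.
\end{align}
Choose any $0<\tau\le\mu/(16b)$, so that $\|\tau A_i\|\le\mu/2$, and define
\[
f_i(t,y)=-\mu\ell t\,\chi(4\mu\ell|t|)+\tfrac12\chi(\|y\|)\,y^T(\tau A_i-\mu I)y+\frac{2\mu}{1-b/n}\,\psi_i(y).
\]
The first term is bounded by $1/2$, and its first three derivatives are bounded by $C\mu$. The second term and its first three derivatives are bounded by $C\mu$. The third term and its first two derivatives are bounded by $C\mu/(1-b/n)$, and this term cancels in $f$. The stated bounds on the losses follow if $c$ is small enough.

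On the region $0\le t\le1/(4\mu\ell)$, $\|y\|\le1$, we have $\partial_tf=-\mu\ell$ and $\nabla_y^2f\preceq-\frac\mu2I$. For (ii), it suffices to show that the iterates and trial points stay in this region.

\emph{One iteration.} Suppose that $x_k=(t,0)$ with $0\le t\le1/(4\mu\ell)-\ell$. Then $h(x_k)=f(x_k)$ and
\[
g_k=\nabla f(x_k)=(-\mu\ell,0),\qquad B_k=\operatorname{diag}(0,\ \tau A_\cS-\mu I),\qquad\|B_k-\nabla^2f(x_k)\|\le16b\tau.
\]
The last quantity is as small as we wish. By \eqref{eq:kkt}, $\lambda\ge\mu$. If $\lambda>\mu$, then $s_k=(\mu\ell/\lambda,0)$, which stays on the line $y=0$ and has length below $\ell$.

If $\lambda=\mu$, then $s_k=(\ell,\xi v_\cS)$ for some $\xi$, and $\|s_k\|$ equals $\Delta_k$ or $\mu/\sigma_k$. This is a power of two in $[\ell,1]$, so it is at least $\sqrt2\,\ell$. Thus $\ell\le|\xi|\le1$, and \eqref{eq:psi} gives
\[
h(x_k+s_k)-h(x_k)=-\mu\ell^2-\tfrac12\mu\xi^2+2\mu\xi^2>0.
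\]
The step is rejected. By induction, the iterates stay on the line and advance by at most $\ell$ per iteration. This proves (ii).

At $k=0$, the case $\lambda>\mu$ would give $\|s_0\|<\ell$, whereas $\|s_0\|=1$ for STR and $\|s_0\|=\lambda>\ell$ for SARC. So $\lambda=\mu$, and
\[
\cE_\cS(s_0)=(h-f)(s_0)\ge2\mu\xi^2-\mu\xi^2/4\ge\mu\|s_0\|^2/2.
\]
This proves (i).
\end{proof}

\subsection{Proof for the rank-one correction}

\begin{lemma}\label{lem:gibbs}
Each draw $u_j$ passes the stopping test with probability at least $1/8$. For symmetric $B,B'$, a standard Gaussian vector $u$, and $q\ge2$,
\[
\|\Gamma(B)u-\Gamma(B')u\|_{L_q}\le\tfrac12\sqrt q\,\theta\|B-B'\|.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
Put $H=\nabla^2f(x)$, $H_0=H-\lmin(H)I$, $B_\cS=\nabla^2h_\cS(x)$, $E=B_\cS-H$, and $g=\nabla h_\cS(x)$. By Lemmas~\ref{lem:tools}(a) and~\ref{lem:gibbs}, with probability at least $1-2\delta/3$ we have $\|E\|\le\omega/4$, and the accepted draw has index $j\le\lceil8\log(3/\delta)\rceil$. On this event, $\|\tilde B-H\|\le\nu$.

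\emph{A formula for the step.} On the same event, let $s$ be an exact step with $\|s\|\le R$. Since $\lambda\ge-v^T\tilde Bv\ge\omega-\lmin(B_\cS)$, the number $t=\lambda+\lmin(H)$ is at least $3\omega/4$. Equation \eqref{eq:kkt} reads
\[
(tI+H_0+E)s=-g+2\omega\langle v,s\rangle v.
\]
Divide by $t$. On the left, round $1/t$ down to a multiple $p$ of $1/(b\kappa_H)$. Then multiply by $N_p=(I+pH_0)^{-1}$, whose norm is at most one. As $\|H_0+E\|\le3\kappa_H$, we obtain
\[
(I+pN_pE)s=-N_pg/t+\xi N_pv+e,\qquad|\xi|\le8R/3,\quad\|e\|\le3R/b.
\]
Here $\|pN_pE\|\le1/3$, so $\|N_pg/t\|\le7R$. Thus $w^*=(-N_pg/t,\ \xi)/(8R)\in\R^{d+1}$ has norm at most one. It belongs to $\mathcal W(\cS)$ for the family $y_i(a)=(a_1N_p\nabla f_i(x),\ a_2)$.

\emph{Stability.} For every $\cS$, let $\bar E_\cS$ be the radial retraction of $B_\cS-H$ onto the spectral-norm ball of radius $\omega/4$. This retraction is $2$-Lipschitz. For fixed $p\in[0,4/(3\omega)]$, write $\Pi w=(w',w'')\in\R^d\times\R$ and define
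\[
\Psi(w;\cS,u)=8R\,(I+pN_p\bar E_\cS)^{-1}\Big(w'+w''N_p\,\Pi\big(2\Gamma(B_\cS)u\big)\Big).
\]
The inverse has norm at most $3/2$, so $\Psi$ is bounded by $24R$ and is $24R$-Lipschitz in $w$. On the event above, $\bar E_\cS=E$ and $v=\Pi(2\Gamma(B_\cS)u_j)$. Hence $\|s-\Psi(w^*;\cS,u_j)\|\le5R/b$.

Exchanging one index changes $B_\cS$ by at most $2\kappa_H/b$. It therefore changes the inverse by at most $12\kappa_H/(b\omega)$. By Lemma~\ref{lem:gibbs}, it changes $\Pi(2\Gamma(B_\cS)u)$ by at most $2\sqrt q\,\theta\kappa_H/b$ in $L_q$. By \eqref{eq:phi}, the functions $\Phi_i=\phi_i(\Psi)/(C\kappa_HR^2)$ satisfy the hypotheses of Lemma~\ref{lem:key} with $\beta\le C\Lambda\kappa_H/(b\nu)$.

Apply that lemma for each possible $j$ and each of the at most $1+4b\kappa_H/\nu\le5b^2$ values of $p$, with total failure probability $\delta/3$. This changes $\Lambda$ only by a constant factor. We conclude that
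\[
|\cE_\cS(s)|\le C\kappa_HR^2\Big(\frac{\Lambda^2}{\sqrt b}+\frac{\Lambda^5\kappa_H}{b\nu}\Big).
\]
This is at most $\nu R^2/4$ if the constant in the sample size is large enough.
\end{proof}

\subsection{Proofs for the iteration complexity}

Let $\bar s_k=\max\{\|s_k\|,r\}$. Call iteration $k$ \emph{good} if
\[
\|g_k-\nabla f(x_k)\|\le\nu r,\qquad\|B_k-\nabla^2f(x_k)\|\le\nu,\qquad|\cE_\cS(s_k)|\le\nu\bar s_k^2.
\]
In both corollaries $\nu\le\kappa_H$, so $\|B_k\|\le2\kappa_H$. Also $\|s_k\|\le\bar R$. For SARC, this follows from $\sigma_k\|s_k\|^2\le\|g_k\|+\|B_k\|\|s_k\|$.

Condition on the past. Apply Lemma~\ref{lem:tools}(a) to the gradient and the Hessian. Apply Theorem~\ref{thm:G}, conditionally on $\cS_B$, or Theorem~\ref{thm:R}, with each $R=2^jr$, $0\le j<J$. Under \eqref{eq:sizes}, both theorems give the bound $\nu R^2/4$, and one of these radii lies in $[\bar s_k,2\bar s_k]$. Full samples have no sampling error. Each iteration is thus good with probability at least $1-(J+2)\delta_0$. So, with probability at least $1-\delta$, all iterations performed among the first $T$ are good. We work on this event.

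Taylor's theorem for $f$ and the identity $g_k=\nabla h(x_k)$ give
\begin{align}\label{eq:accept}
h(x_k)-h(x_k+s_k)-2\nu\|s_k\|^2\ge-m_k(s_k)-4\nu\bar s_k^2-\tfrac16L_H\|s_k\|^3.
\end{align}
If the step is accepted, then
\begin{align}\label{eq:descent}
f(x_k)-f(x_k+s_k)&=h(x_k)-h(x_k+s_k)+\langle g_k-\nabla f(x_k),s_k\rangle+\cE_\cS(s_k)\nonumber\\
&\ge\tfrac12P_k-2\nu\big(\bar s_k^2-\|s_k\|^2\big).
\end{align}
The rest is the standard counting argument.

\begin{proof}[Proof of Corollary~\ref{cor:STR}]
A returned point is $(\epsilon,\epsilon_H)$-optimal because $\nu r\le\epsilon/2$ and $\nu\le\epsilon_H/2$. Consider an iteration that does not stop, and let $t=\min\{\Delta_k,2r\}$. We claim that $P_k\ge\epsilon_Ht^2/4$. If $\lmin(B_k)<-\epsilon_H/2$, one of the steps $\pm te_{B_k}$ achieves this decrease. Otherwise $\|g_k\|>\epsilon/2$, and the Cauchy step gives $P_k\ge\frac\epsilon4\min\{t,\epsilon/(4\kappa_H)\}$. The claim then follows from $t\le\epsilon/(2\sqrt{\kappa_H\epsilon_H})$.

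If $r\le\Delta_k\le2r$, the last two terms of \eqref{eq:accept} have total size at most $(\frac1{16}+\frac1{18})\epsilon_H\Delta_k^2\le P_k/2$, so the step is accepted. By induction, $\Delta_k\ge r$ for all $k$. By \eqref{eq:descent}, each accepted step lowers $f$ by at least $\epsilon_Hr^2/8-2\nu r^2\ge\epsilon_Hr^2/16$. So at most $16D_0/(\epsilon_Hr^2)$ steps are accepted. Since $\Delta_k\ge r$, the rejected steps outnumber the accepted ones by at most $\log_2(\Delta_0/r)$. Hence at most $T-1$ iterations fail to stop.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:SARC}]
In an iteration that does not stop, $\bar s_k=\|s_k\|>r$, and so $4\nu\bar s_k^2\le\sigma_0\|s_k\|^3/6$. Since $-m_k(s_k)=P_k+\sigma_k\|s_k\|^3/3$, inequality \eqref{eq:accept} shows that the step is accepted when $\sigma_k\ge L$. Hence $\sigma_k\le2L$ for all $k$.

By \eqref{eq:kkt}, $P_k=\frac12s_k^T(B_k+\lambda I)s_k+\frac16\sigma_k\|s_k\|^3\ge\sigma_0r^3/6$. By \eqref{eq:descent}, at most $12D_0/(\sigma_0r^3)$ steps are accepted. The rejected steps outnumber them by at most $\log_2(2L/\sigma_0)$, so the method stops within $T$ iterations. At that time $\|s_k\|\le r$, and \eqref{eq:kkt} gives
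\begin{align*}
\|\nabla f(x_k+s_k)\|&\le\sigma_kr^2+2\nu r+L_Hr^2/2\le3Lr^2\le\epsilon,\\
\lmin(\nabla^2f(x_k+s_k))&\ge-\sigma_kr-\nu-L_Hr\ge-4Lr\ge-\epsilon_H.\qedhere
\end{align*}
\end{proof}

\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Lemmas for sub-sampling}

In this subsection, $z$ is uniform on $\{\pm1\}^m$ and independent of $u$. Lemma~\ref{lem:moment} treats one linear function of $z$ with small Frobenius norm. Lemma~\ref{lem:structure} reduces a rational family to a short list of such functions.

\begin{lemma}\label{lem:moment}
Let $Y\in\R^{d\times m}$ and $q\ge2$. For $j\in[m]$, let $G_j(w;z,u)$ be bounded by $1$ in absolute value and $1$-Lipschitz in $w$. Suppose that, for all fixed $w$ and $z$, flipping one coordinate of $z$ changes $G_j$ by at most $\beta\sqrt q$ in $L_q$. Then, with probability at least $1-2e^{-q}$,
\[
\Big|\sum\nolimits_jz_jG_j(Yz;z,u)\Big|\le C\log(2m)\Big[\big(1+\|Y\|_F+\|Yz\|\big)\sqrt{qm}+q^{3/2}m\beta\Big].
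\]
\end{lemma}

\begin{proof}
After adding zero columns and zero functions, we may assume that $m$ is a power of two. Put $F_j=G_j(Yz;z,u)$. For $I\subseteq[m]$, let $\E_I$ average over the coordinates of $z$ in $I$. Let $Y_I$ be $Y$ with its columns outside $I$ set to zero, and put $\varrho_I=\|Y_Iz\|+\|Y_I\|_F$.

The function $F_j^I=G_j(Yz-Y_Iz;z,u)$ differs from $F_j$ by at most $\|Y_Iz\|$, and its first argument does not involve the coordinates in $I$. Let $V_j^I=F_j^I-\E_IF_j^I$. Reveal the coordinates in $I$ one at a time and apply Lemma~\ref{lem:tools}(b). This gives
\begin{align}\label{eq:split}
F_j-\E_IF_j=W_j^I+V_j^I,\qquad|W_j^I|\le\varrho_I,\qquad\|V_j^I\|_{L_q}\le q\beta\sqrt{|I|}.
\end{align}

An ordering $\pi$ of $[m]$ defines nested partitions into consecutive blocks of sizes $1,2,\dots,m/2$. Write $I'$ for the sibling of a block $I$. As in \cite{bkz}, telescoping yields
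\begin{align}\label{eq:tele}
\sum_jz_jF_j=\sum_jz_j(F_j-\E_{\{j\}}F_j)+\sum_jz_j\E_{[m]}F_j+\sum_{\text{levels}}\sum_I\sum_{j\in I}z_j\E_I\big(W_j^{I'}+V_j^{I'}\big).
\end{align}
By \eqref{eq:split}, the first sum on the right is bounded by $2\sqrt m\|Y\|_F$ plus a variable of $L_q$ norm at most $qm\beta$. The second sum has $L_q$ norm at most $\sqrt{qm}$.

Fix a level. The coefficients $\E_I(\cdot)$ and the number $\varrho_{I'}$ do not involve the coordinates in $I$. By Lemma~\ref{lem:tools}(b), the $V$-terms of a block have $L_q$ norm at most $q^{3/2}\beta|I|$, so those of the level have norm at most $q^{3/2}\beta m$. The $W$-terms of a block sum to $\varrho_{I'}\xi_I$, where $\|\xi_I\|_{L_q}\le\sqrt{q|I|}$.

The left side of \eqref{eq:tele} does not depend on $\pi$, so we may average the identity over all orderings. Averaging preserves the $L_q$ bounds above. For the $W$-terms of a level,
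\[
\Big|\E_\pi\sum\nolimits_I\varrho_{I'}\xi_I\Big|\le\Big(\E_\pi\sum\nolimits_I\varrho_I^2\Big)^{1/2}\Big(\E_\pi\sum\nolimits_I\xi_I^2\Big)^{1/2}.
\]
The second factor has $L_q$ norm at most $\sqrt{qm}$, by the triangle inequality in $L_{q/2}$. Let $p$ be the probability that two given indices share a block. For every $z$,
\[
\E_\pi\sum\nolimits_I\|Y_Iz\|^2=(1-p)\|Y\|_F^2+p\|Yz\|^2.
\]
So the first factor is at most $2(\|Y\|_F+\|Yz\|)$.

Summing over the levels gives $|\sum_jz_jF_j|\le(1+\|Y\|_F+\|Yz\|)\,\Xi_1+\Xi_2$, where $\|\Xi_1\|_{L_q}\le C\log(2m)\sqrt{qm}$ and $\|\Xi_2\|_{L_q}\le C\log(2m)q^{3/2}m\beta$. Markov's inequality for $\Xi_1^q$ and $\Xi_2^q$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $m\le b$ and $\hat z=(1,z)$. Let $Y_a=U(a)/Q(a)\in\R^{d\times(m+1)}$, where $Q$ and the entries of $U$ are polynomials of degree at most $d+1$ in $a\in\R^\gamma$. There is a deterministic list of at most $\exp(C\gamma\Lambda^2)$ pairs $(\zeta,Y)$, with $\|\zeta\|\le5$ and $\|Y\|_F\le4$, that has the following property. With probability at least $1-\delta/(2b)$, every $w=Y_a\hat z$ with $Q(a)\ne0$ and $\|w\|\le1$ lies within $1/b$ of $\zeta+Yz$ for some pair in the list.
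\end{lemma}

\begin{proof}
The matrices $Y_a$ are unbounded, so we discretize three bounded substitutes. Let $K=\lceil C_1\gamma\Lambda\rceil$ for a large absolute constant $C_1$, and put
\[
D_a=(I+KY_aY_a^T)^{-1},\qquad Z_a=D_aY_a,\qquad M_a=Y_a^TD_aY_a.
\]
The singular value decomposition of $Y_a$ shows that all three have norm at most one, and that
\begin{align}\label{eq:svd}
0\preceq M_a\preceq I/K,\qquad\|Z_a\|_F^2\le\tr M_a,\qquad\tr(I-D_a)=K\tr M_a.
\end{align}

\emph{Finitely many parameters suffice.} The entries of these matrices are ratios of polynomials of degree at most $2d(d+1)$, with the common positive denominator $\det(Q^2I+KUU^T)$. Let $\alpha=1/(20b^2)$. Compare every entry with every multiple of $\alpha/(d+m+1)$ in $[-1,1]$. By Lemma~\ref{lem:tools}(e), these comparisons have at most $(2bd)^{C\gamma}$ joint outcomes, where $C$ does not depend on $K$. Choose one representative parameter for each outcome. If $a'$ represents $a$, then $D_{a'},Z_{a'},M_{a'}$ are within $\alpha$ of $D_a,Z_a,M_a$ in norm.

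Let $w=Y_a\hat z$ with $\|w\|\le1$. Then $\hat z^TM_a\hat z=w^TD_aw\le1$ and $D_aw=Z_a\hat z$. Therefore
\begin{align}\label{eq:rep}
\hat z^TM_{a'}\hat z\le2,\qquad\|D_{a'}w-Z_{a'}\hat z\|\le\alpha\big(1+\sqrt{m+1}\big)\le1/(4b).
\end{align}

\emph{Representatives with large trace do not occur.} A quadratic form in $\hat z$ has the same law as the same form in a uniform sign vector. By \eqref{eq:svd}, $\|M_{a'}\|_F^2\le\tr M_{a'}/K$. If $\tr M_{a'}>4$, Lemma~\ref{lem:tools}(d) thus gives $\Pr(\hat z^TM_{a'}\hat z\le2)\le2e^{-cK}$. Take a union bound over the representatives. For large $C_1$, with probability at least $1-\delta/(2b)$, only representatives with $\tr M_{a'}\le4$ can satisfy \eqref{eq:rep}.

\emph{The list.} Fix a representative with $\tr M_{a'}\le4$. Let $\mathcal V$ be spanned by the eigenvectors of $D_{a'}$ with eigenvalues below $1/2$, and let $P$ project onto $\mathcal V^\perp$. Then $\|PD_{a'}^{-1}\|\le2$, and \eqref{eq:svd} gives $\dim\mathcal V\le8K$. Since $PY_{a'}=PD_{a'}^{-1}Z_{a'}$, \eqref{eq:svd} and \eqref{eq:rep} imply
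\[
\|PY_{a'}\|_F\le4,\qquad\|Pw-PY_{a'}\hat z\|\le1/(2b).
\]
The remaining part $w-Pw$ lies in the unit ball of $\mathcal V$. This ball has a $1/(2b)$-net of size at most $(5b)^{8K}$. For each net point, let $\zeta$ be its sum with the first column of $PY_{a'}$, and let $Y$ consist of the other columns. Over all representatives, this gives at most $(2bd)^{C\gamma}(5b)^{8K}\le\exp(C\gamma\Lambda^2)$ pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
The case $b=n$ is trivial. Otherwise, let $m=\min\{b,n-b\}$. Choose uniformly at random a set $\cS_0$ of $b-m$ indices and $m$ ordered pairs $(i_j^+,i_j^-)$, with all $b+m$ indices distinct. Form $\cS$ from $\cS_0$ by adding $i_j^+$ if $z_j=1$ and $i_j^-$ otherwise. Then $\cS$ is a sample of size $b$. Define
\[
X(w)=\frac12\sum\nolimits_{j=1}^mz_j\big(\Phi_{i_j^+}-\Phi_{i_j^-}\big)(w;\cS,u),\qquad X^*=\sup_{w\in\mathcal W(\cS)}|X(w)|\le b,
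\]
where an empty supremum is zero.

Condition on $\cS_0$ and the pairs. Then $\frac1b\sum_{i\in\cS}y_i(a)=Y_a\hat z$ for a family as in Lemma~\ref{lem:structure}. For each pair $(\zeta,Y)$ in its list, apply Lemma~\ref{lem:moment} to
\[
G_j(w;z,u)=\tfrac12\big(\Phi_{i_j^+}-\Phi_{i_j^-}\big)(\zeta+w;\cS,u).
\]
Take $q=C\gamma\Lambda^2$, so that the total failure probability is at most $\delta/(2b)$. If $\zeta+Yz$ is within $1/b$ of some $w\in\mathcal W(\cS)$, then $\|Yz\|\le7$ and $|X(w)-X(\zeta+Yz)|\le1$. Therefore
\begin{align}\label{eq:tail}
\Pr(X^*>t)\le\delta/b,\qquad t=C\big(\Lambda^2\sqrt{\gamma b}+\gamma^{3/2}\Lambda^4b\beta\big).
\end{align}

Now condition on $(\cS,u)$ instead. This fixes $\mathcal W(\cS)$ and the functions $\Phi_i(\cdot\,;\cS,u)$. In each pair, the chosen index is uniform on $\cS$ and the other is uniform on its complement. Since $\sum_i\Phi_i=0$,
\[
\E[X(w)\mid\cS,u]=\frac{mn}{2(n-b)}\cdot\frac1b\sum\nolimits_{i\in\cS}\Phi_i(w;\cS,u),\qquad\frac{mn}{n-b}\ge b.
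\]
The supremum in the lemma is thus at most
\[
\frac2b\,\E[X^*\mid\cS,u]\le\frac{2t}b+2\Pr(X^*>t\mid\cS,u).
\]
By \eqref{eq:tail} and Markov's inequality, the conditional probability is at most $1/b$ with probability at least $1-\delta$.
\end{proof}

\subsection{Lemma for the Hessian sample}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Draw labels $\iota_1,\dots,\iota_N$ independently and uniformly from $[n]$. For $y=(y_0,\dots,y_{N-1})$, define
\[
y^TA_iy=\sum_{t=1}^{N-1}(y_t-y_{t-1})^2+4b\sum_{1\le t<N,\ \iota_t=i}y_ty_{t-1}.
\]
Then $\|A_i\|\le4+4b\le8b$. Put $\varsigma_t=-1$ if $\iota_t\in\cS$, and $\varsigma_t=1$ otherwise. Averaging over $\cS$ gives
\[
y^TA_\cS y=\sum_{t=1}^{N-1}(y_t-\varsigma_ty_{t-1})^2.
\]
So $A_\cS\succeq0$, and its kernel is spanned by the unit vector with entries $(v_\cS)_t=N^{-1/2}\varsigma_1\cdots\varsigma_t$, $0\le t<N$.

For a nonempty set $\mathcal D\subseteq[n]$, let $X_t=(-1)^{|\{j\le t:\ \iota_j\in\mathcal D\}|}$ and $p=|\mathcal D|/n$. If $\mathcal D$ is the symmetric difference of $\cS$ and $\cS'$, then $\langle v_\cS,v_{\cS'}\rangle=\frac1N\sum_{t=0}^{N-1}X_t$. The variables $D_t=X_t-(1-2p)X_{t-1}$ are martingale differences. They are bounded by $2$, have conditional variance at most $4p$, and satisfy
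\[
\sum_{t=1}^ND_t=X_N-X_0+2p\sum_{t=0}^{N-1}X_t.
\]
Since $pN\ge4$, the event $|\sum_{t<N}X_t|>N/2$ forces $|\sum_tD_t|\ge pN/2$. By Lemma~\ref{lem:tools}(c), its probability is at most $2e^{-pN/35}\le2n^{-3|\mathcal D|}$. The sum over all nonempty $\mathcal D$ is at most $2/(n^2-1)<1$. Hence some choice of labels works for all pairs of samples.
\end{proof}

\subsection{Lemma for the rank-one correction}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
Let $w=\Gamma(B)u$. Then $\E\|w\|^2=1$ and $\E\|w\|^4\le3$, so the Paley--Zygmund inequality gives $\Pr(\|w\|^2\ge1/4)\ge3/16$.

Let $\mu_j\ge0$ be the eigenvalues of $B_0=B-\lmin(B)I$. The matrix $\Gamma(B)^2$ has eigenvalues $p_j=e^{-\theta\mu_j}/Z$, where $Z=\sum_je^{-\theta\mu_j}\ge1$. Hence
\[
\theta\,\E[w^TB_0w]=\sum\nolimits_jp_j\log(1/p_j)-\log Z\le\log d.
\]
By Markov's inequality, $\Pr(w^TB_0w>\omega/4)\le1/16$. With probability at least $1/8$, we therefore have $\|w\|\ge1/2$ and $w^TB_0w\le\omega\|w\|^2$. This is the stopping test.

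For the second claim, let $X=\exp(-\theta B/2)$. Its derivative in a direction $E$ is $-\frac\theta2\int_0^1X^tEX^{1-t}\,dt$. By H\"older's inequality for Schatten norms, this has Frobenius norm at most $\frac\theta2\|E\|\|X\|_F$. The derivative of $X/\|X\|_F$ thus has Frobenius norm at most $\frac\theta2\|E\|$. Integrating along the segment from $B$ to $B'$ gives $\|\Gamma(B)-\Gamma(B')\|_F\le\frac\theta2\|B-B'\|$. Finally, for every matrix $A$, the triangle inequality in $L_{q/2}$ gives $\|Au\|_{L_q}^2\le\sum_j\|(Au)_j\|_{L_q}^2\le q\|A\|_F^2$.
\end{proof}

\end{document}
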